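# Provable Universal Computation in Untrained Transformers via Tilting Token Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers that generate intermediate tokens can simulate Turing machines, but the known constructions set the weights by hand. Results for untrained transformers instead use real-valued soft prompts or a trained encoder and decoder. We prove that ordinary tokens and ordinary greedy decoding suffice. Consider a pre-norm softmax decoder without positional encodings, with any fixed depth and number of heads, width $n$, at least $n$ tokens, and all weights drawn from $\mathcal N(0,1/n)$. For large $n$, with probability at least $1-1/n$, this one network has, for every horizon $T$, a prompt of length $\mathrm{poly}(n)\,T^2$ under which it runs a universal counter machine for $T$ tokens. The prompt depends on neither the simulated program nor its input. Similarly, every Boolean circuit of size at most a small power of $n$ is evaluated, one gate per token, under a prompt of polynomial length. The prompts are almost uniform text, and the instructions are carried by a slight tilt of the token frequencies.

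## 1 Introduction

A transformer that reads its own output can carry out long computations. With suitable weights it is Turing complete (Pérez et al., 2021; Merrill & Sabharwal, 2024), even with softmax attention (Jiang et al., 2026). One suitable network can also be made to run any program by changing its prompt (Qiu et al., 2025). All of these networks are designed for the purpose.

**Role of the Weights.** Recent evidence suggests that such design may be unnecessary. Lewandowski et al. (2026) verified by computation that sampled, untrained language models can execute the rules of a universal rewriting system. To do so, they train an encoder and a decoder around the model and use an extended decoding procedure. Hsu & Lai (2026) proved that a random attention layer approximates Hölder functions when its prompt consists of freely chosen real vectors. In both cases the interface supplies many adjustable real parameters. A user of a language model can only choose tokens, which leaves the following question open.

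> **Research Question 1.** Can a transformer whose weights are all random, embeddings included, perform universal computation using only a discrete prompt and greedy decoding?

**Cost of Programming.** There is reason for doubt. Qiao et al. (2026) show, under their assumptions, that the parameters for which a transformer reproduces a Turing machine on all inputs have probability zero. Their result does not address prompts that grow with the length of the computation. Such prompts would be of little interest, however, if they were exponentially long or if the network had to grow with them.

> **Research Question 2.** Can one fixed random network serve every horizon, with prompts of polynomial length?

We answer both questions positively. Our contributions are the following.

1. We prove that a random decoder can be prompted to emulate every *count program* on a polynomially smaller alphabet, for every horizon $T$, with a prompt of length $\mathrm{poly}(n)\,T^2$ (Theorem 3.2).
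2. We deduce universal computation by a fixed untrained network, and circuit evaluation at one token per gate (Propositions 3.3 and 3.4). To our knowledge, these are the first such guarantees in which no real-valued parameter of the model or its input is designed or trained.
3. We show that the token frequencies of a long prompt control both the logits and their first-order response to later tokens. This control is exact in the limit of long prompts, so one network suffices for all horizons.

**Remark 1.1 (Scope).** The prompt depends on the weights and on $T$. The model has no positional encodings and uses exact arithmetic, although the logit gaps are inverse polynomial in $n$ and $T$. The universal simulation takes unary inputs and has the usual slowdown of counter machines. We do not optimize constants, and we make no claim about trained models.

### 1.1 Related Work

**Turing Completeness.** Jiang et al. (2026) simulate counter machines with designed softmax transformers, also on unary inputs when positional encodings are absent. They store the state in the last token and the counters in token counts, and we use the same encoding. Counter machines have also been simulated with designed linear attention (arXiv:2612.39772).

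**Steering Frozen Networks.** Petrov et al. (2024) prove universal approximation by real-valued prefixes for constructed weights. Zhong & Andreas (2024) train only the embeddings and unembeddings of random transformers. Englert & Lazić (2022) reprogram random two-layer networks for a classification task with a real-valued input offset.

**Techniques.** Hahn (2020) showed that one token among $N$ has influence $O(1/N)$ in a softmax transformer. We compute and prescribe that influence. Treating a context as a measure follows, among others, Furuya et al. (2025). Our linearization is related to the analysis of adversarial examples in random networks (Bubeck et al., 2021), including its use of Gaussian conditioning (Montanari & Wu, 2023). Hermite expansions of random features are standard (Daniely et al., 2016).

## 2 Problem Design and Intuition

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\mathrm{LN}(r)=r/\|r\|$, with $\mathrm{LN}(0)=0$. The depth $L\ge1$, the number of heads $H$ and the activation $\phi$ are fixed. Constants $C$ depend only on these and may change from line to line.

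### 2.1 Program Modeling

Let $\Sigma$ be an alphabet of $k$ *working tokens*. A **count program** is an integer table $A:\Sigma^3\to\{-k,\dots,k\}$. After a word $\mathbf c=c_1\cdots c_t$, it gives the token $b$ the value

$$S_b(\mathbf c)=\sum_{j=1}^t A(b,c_t,c_j).$$

It then appends the token of largest value, provided that token is unique. Thus the last token selects a linear rule, which is applied to the token counts.

### 2.2 Random Pre-Norm Transformer Model

The vocabulary $\mathcal V\supset\Sigma$ has $V$ tokens. Token $v$ has an embedding $e_v\in\mathbb R^n$ and an unembedding $u_v\in\mathbb R^n$. Each of the $L$ blocks has its own $n\times n$ matrices $W_Q,W_K,W_V,W_O,W_1,W_2$. **All entries of these vectors and matrices are independent $\mathcal N(0,1/n)$.** A superscript $h$ selects the $n/H$ rows of head $h$, or its columns in the case of $W_O$. Put

$$s^h(x,x')=\sqrt{nH}\,\langle W_Q^hx,W_K^hx'\rangle,\qquad \psi(x)=n^{-1/2}\phi(\sqrt n\,W_1x).$$

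A position $i$ holding token $v$ starts in state $r_i=e_v/\sqrt n$. Each block forms the *keys* $x_j=\mathrm{LN}(r_j)$, which also serve as queries, and performs

$$r_i\leftarrow r_i+\sum_{h=1}^H W_O^hW_V^h\,\frac{\sum_{j\le i}e^{s^h(x_i,x_j)}x_j}{\sum_{j\le i}e^{s^h(x_i,x_j)}},\qquad r_i\leftarrow r_i+W_2\,\psi(\mathrm{LN}(r_i)).\tag{1}$$

The logit of $v$ is $\ell_v=\sqrt n\langle u_v,r\rangle$, where $r$ is the final state of the last position. Greedy decoding appends the token of largest logit in all of $\mathcal V$.

This is the usual pre-norm decoder with RMSNorm and scaled dot-product attention, with its residual stream divided by $\sqrt n$. A final normalization would not affect greedy decoding.

**Prompt Setup.** Before drawing the weights, fix $\Sigma$ and two further disjoint sets of tokens:

- $2k^2$ *calibration tokens* $c_{ba}^{\pm}$, for $a,b\in\Sigma$;
- a set $\mathcal P$ of $m=\lfloor n/\log n\rfloor$ *filler tokens*.

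Let $\mathcal C$ consist of the working and calibration tokens, and let $\mathcal T=\mathcal C\cup\mathcal P$.

A *tilt* is a vector $\omega\in[-\frac12,\frac12]^{\mathcal P}$. The infinite word $\mathrm{text}(\omega)$ is written in rounds. Round $j$ goes through $\mathcal P$ in a fixed order and writes $v$ exactly

$$1+\mathrm{sgn}(\omega_v)\big(\lfloor j|\omega_v|\rfloor-\lfloor (j-1)|\omega_v|\rfloor\big)\in\{0,1,2\}$$

times. After $j$ rounds, $v$ has occurred $j(1+\omega_v)+O(1)$ times. It has been omitted or doubled in at most $j|\omega_v|$ of those rounds.

> **Algorithm 1: Prompt construction.** *Input:* the weights, a count program $A$, a horizon $T$.
> 1. Choose a tilt $\omega$ solving equation (3) below. This equation does not involve $T$.
> 2. Write the first $N=\mathrm{poly}(n)\,T^2$ tokens of $\mathrm{text}(\omega)$.
> 3. Append calibration tokens that cancel the logit offsets left by step 2.

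**Why Frequencies Matter.** The first attention layer averages $m$ nearly orthogonal vectors, so its output has norm about $m^{-1/2}$. This is comparable to the embedding $e_v/\sqrt n$ to which it is added. The next normalization rescales their sum to unit length. The filler frequencies therefore act as about $m$ continuous inputs to the first MLP.

## 3 Theoretical Results

**Condition 3.1.** For a sufficiently small $c_0>0$ and a sufficiently large $n_0$, depending only on $L,H,\phi$:

1. $\phi$ is $C^3$ and not affine, and $\phi',\phi'',\phi'''$ are bounded.
2. $n\ge n_0$, and $H$ divides $n$.
3. $n\le V\le\exp(n^{c_0})$ and $4\le k\le n^{c_0}$.

The first item covers GELU, SiLU, softplus and tanh. The lower bound on $V$ supplies filler tokens. The upper bound keeps unused tokens from winning the argmax by chance.

**Theorem 3.2 (Program Emulation).** *Under Condition 3.1, the following holds with probability at least $1-1/n$. For every count program $A$ on $\Sigma$ and every $T\ge1$, there are a prompt $P\in\mathcal V^*$ of length at most $n^CT^2$ and numbers $\tau\in\mathbb R$, $\lambda>0$ such that every word $\mathbf c\in\Sigma^t$ with $1\le t\le T$ satisfies*

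$$\big|\ell_b(P\mathbf c)-\tau-\lambda S_b(\mathbf c)\big|\le\frac\lambda3\quad(b\in\Sigma),\qquad \max_{v\notin\Sigma}\ell_v(P\mathbf c)<\min_{b\in\Sigma}\ell_b(P\mathbf c).\tag{2}$$

*The prompt has the form given in Algorithm 1, with $\|\omega\|_\infty\le n^{-1/3}$ and $\lambda\ge n^{-C}T^{-2}$.*

Since the values $S_b$ are integers, greedy decoding follows the program whenever the program's next token is defined.

For the first consequence, recall that a counter machine has finitely many nonnegative integer counters. Each instruction increments a counter, tests a counter and decrements it if positive, or halts with acceptance or rejection. There is a fixed counter machine $U$ that, started with $(i,x)$ in its first two counters and zero elsewhere, accepts, rejects or diverges exactly as the $i$-th Turing machine does on input $x$ (Minsky, 1967).

**Proposition 3.3 (Universal Computation).** *Let $\phi,n,V$ satisfy Condition 3.1. With probability at least $1-1/n$, there are prompts $P_1,P_2,\dots$ with $|P_T|\le n^CT^2$ that have the following property. For all $i,x,T$ with $i+x<T$, greedy decoding from $P_T\,\mathtt 1^i\,\mathtt 2^x\,\triangleright$ writes the instruction trace of $U$ on $(i,x)$, until $U$ halts or $T$ tokens follow $P_T$. Each instruction takes at most two tokens.*

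Here $\mathtt 1,\mathtt 2,\triangleright$ are fixed working tokens. Every $P_T$ is a prefix of the same infinite text, followed by calibration tokens specified by $k^2$ integers.

The second consequence uses a larger working alphabet to obtain binary inputs and linear running time.

**Proposition 3.4 (Circuit Evaluation).** *Let $\phi,n,V$ satisfy Condition 3.1. With probability at least $1-1/n$, every NAND circuit with $d\ge1$ inputs and $g$ gates, where $d+g\le n^{c_0}/3$, has a prompt $P$ of length at most $n^C$ with the following property. For all $x\in\{0,1\}^d$, greedy decoding from $P\triangleright(1,x_1)\cdots(d,x_d)$ writes the values of the $g$ gates in $g$ steps.*

Here $(j,0)$ and $(j,1)$ are fixed tokens naming the two values of wire $j$.

## 4 Proof Idea

The argument has three parts.

- After a long prompt, each logit is approximately a constant plus a small linear function of the counts of the later tokens. Both depend on the last token.
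- We tilt the filler frequencies so that the constants tie across $\Sigma$ and the linear coefficients equal $A$.
- A finite prompt leaves small offsets in the constants. We prescribe the coefficients of the calibration tokens so that they can cancel these offsets.

**Main Challenges.** A fixed error in the coefficients accumulates with $T$, so the equations must be solved exactly. Moreover, the solution depends on all the weights, so concentration for a fixed input does not apply. We construct a low-dimensional family of tilts from the first block, control the remaining blocks uniformly over that family, and apply Brouwer's fixed point theorem.

Put

$$\Lambda=e^{(\log n)^{2/3}},\qquad N_0=\lceil e^{(\log n)^{5/4}}\rceil,\qquad Q=\Lambda k\log V.$$

We write $\tilde O(x)$ for a quantity of norm at most $Q^Cx$. The constant $c_0$ is chosen last, so that all hidden factors are at most $n^{1/100}$. "W.h.p." means with probability $1-o(1/n)$.

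**Contexts.** For block $l$, define

$$\Theta_l(x,x')=\big(e^{s^h(x,x')}(x',1)\big)_{h\le H}.$$

A *context* is a tuple $M=(M_1,\dots,M_L)$ of smooth maps $\mathbb R^n\to(\mathbb R^{n+1})^H$. The *run* of a token in $M$ follows (1), with the attention numerators and denominators of block $l$ given by $M_l$ evaluated at the query. An actual position $i$ performs the run of its token in the context $\sum_{j\le i}\Theta_l(\cdot,x_j^l)$, or in any positive multiple of it. Here $x_j^l$ is the key of position $j$ in block $l$.

The *stationary context* of a tilt is defined block by block as

$$M^\omega_l=\sum_{v\in\mathcal P}\frac{1+\omega_v}{m}\,\Theta_l(\cdot,x_v^l),$$

where $x_v^l$, for $v\in\mathcal T$, is the block-$l$ key in the run of $v$ in $M^\omega$. This is well defined because $x_v^l$ depends only on earlier blocks.

For $c\in\mathcal C$, put $E^c_l=\Theta_l(\cdot,x_c^l)$. For a quantity $f$ in the run of $a\in\Sigma$, its *response* to $c$ is

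$$\dot f=n^{-1/2}\frac{d}{d\varepsilon}f(M^\omega+\varepsilon E^c)\Big|_{\varepsilon=0}.$$

Let $F_{ba0}(\omega)$ be the logit of $b\in\Sigma$ in the stationary run of $a$, and let $F_{bac}(\omega)$ be its response to $c$. These numbers form a vector $F(\omega)\in\mathbb R^K$, where $K=k^2(|\mathcal C|+1)\le3k^4$. We will solve

$$F_{ba0}(\omega)=\tau,\qquad F_{bac}(\omega)=\begin{cases}A(b,a,c)&c\in\Sigma,\\ \pm\frac14&c=c_{ba}^\pm,\\ 0&\text{for other } c\in\mathcal C.\end{cases}\tag{3}$$

Call $\omega$ *regular* if two properties hold: every vector normalized in the stationary runs of $\mathcal T$ has norm at least $1/n$, and $|s^h(x_v^l,x_{v'}^l)|\le\frac12\log n$ for all $v,v'\in\mathcal T$ and all $h,l$. Call a vector $x'$ in the unit ball *tame* in block $l$ if $|s^h(x_v^l,x')|\le\log n$ for all $v\in\mathcal T$ and all $h$.

### 4.1 Phase 1: Programming the Infinite Prompt

Let $\mathcal B=\{z\in\mathbb R^K:\|z\|\le n^{1/4}\}$. Define $F^{(1)}$ like $F$, but with logits read after the first block.

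**Lemma 4.1.** *W.h.p. there are a linear map $z\mapsto\omega(z)$ and an invertible matrix $J$, determined by the embeddings, $(u_b)_{b\in\Sigma}$ and the first block, such that uniformly on $\mathcal B$,*

$$\|\omega(z)\|_\infty=\tilde O(n^{-1/2}\|z\|),\qquad F^{(1)}(\omega(z))=Jz+\tilde O(1),\qquad \|J^{-1}\|=\tilde O(1).$$

*The responses of the states after the first block are $\tilde O(1)$.*

**Lemma 4.2.** *W.h.p., uniformly over $z\in\mathcal B$:*

1. *$F(\omega(z))=Jz+\tilde O(1)$, and this function of $z$ is continuous.*
2. *In the stationary runs of working tokens, the logits of all $v\notin\Sigma$ are $\tilde O(1)$.*
3. *$\omega(z)$ is regular, and all keys in the first $N_0$ rounds of $\mathrm{text}(\omega(z))$ are tame.*

### 4.2 Phase 2: Passing to a Finite Prompt

**Lemma 4.3.** *Assume the norm bounds of Lemma A.1(a). Suppose that $\omega$ solves (3) and satisfies item 3 of Lemma 4.2. Suppose also that the logits in item 2 are at most $\tau-1$. Then for every $T$, Algorithm 1 gives a prompt of length at most $n^CT^2$ satisfying (2), with $\lambda\ge n^{-C}T^{-2}$.*

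The three lemmas are proved in Appendices B–D. Appendix E combines them.

## 5 Conclusion, Limitations, and Future Work

A wide untrained decoder can be programmed through its own vocabulary, and the prompts needed are quadratic in the horizon.

The proof uses the fact that the embeddings have the same variance as the other weights. It does not cover embeddings multiplied by $\sqrt n$, rotary encodings, or sampling at constant temperature. We also give no efficient method for solving (3) when $k$ grows. It remains open whether the prompt length can be made linear in $T$, and whether frequency tilts give similar control over trained networks.

## A Preliminary Lemmas

### A.1 Concentration

**Lemma A.1.**

*(a) W.h.p. all weight matrices have norm at most $3$, and all $e_v,u_v$ have norm in $[\frac12,2]$. If $n'\ge n/H$, an $n'\times o(n)$ matrix with independent $\mathcal N(0,1/n')$ entries has singular values in $[\frac12,2]$ w.h.p.*

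*(b) Let $x,x'$ be fixed unit vectors, $W$ a weight matrix, and $1\le\rho\le\sqrt n$. Each of the events $|s^h(x,x')|>\rho$ and $\sqrt n|\langle x',Wx\rangle|>\rho$ has probability at most $Ce^{-\rho^2/C}$.*

*(c) For fixed $r$ and a fixed unit vector $x$, we have $\|r+W_2\psi(x)\|\ge1/C$ except with probability $Ce^{-n/C}$.*

*Proof.* Part (a) is standard (Vershynin, 2018). Part (b) is a Gaussian tail bound, applied conditionally on $W_K$ in the case of scores. For (c), Hoeffding's inequality shows that a constant fraction of the coordinates of $\phi(\sqrt nW_1x)$ are bounded away from zero. Given $\psi(x)$, the vector $W_2\psi(x)$ is isotropic Gaussian, and its component orthogonal to $r$ has norm at least $\|\psi(x)\|/2$ with the stated probability. ∎

All deterministic estimates below assume the norm bounds in (a). In particular, on the unit ball $\psi$ is bounded and $C$-Lipschitz, and scores are $C\sqrt n$-Lipschitz.

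### A.2 Stability

Fix a regular $\omega$. Let $U_l$ be the set of points within $1/n$ of some $x_v^l$ with $v\in\mathcal T$. For a context $E$, let $\|E\|$ be the largest $C^2(U_l)$ norm of its components $E_l$.

**Lemma A.2.**

*(a) All vectors in the stationary runs, and their responses, are $n^C$-Lipschitz functions of the tilt within distance $n^{-C}$ of $\omega$.*

*(b) Let $f$ be a vector or logit in the run of a token of $\mathcal T$. Its derivative $Df$ at $M^\omega$ is linear with norm at most $n^C$. If $\|E\|,\|E'\|\le n^{-C}$, then*

$$\|f(M^\omega+E)-f(M^\omega)\|\le n^C\|E\|,$$

$$\|f(M^\omega+E+E')-f(M^\omega+E)-Df[E']\|\le n^C\|E'\|(\|E\|+\|E'\|).$$

*(c) If $x'$ is tame in block $l$, then $\|\Theta_l(\cdot,x')\|\le n^C$, and $\|\Theta_l(\cdot,x')-\Theta_l(\cdot,x_v^l)\|\le n^C\|x'-x_v^l\|$ for all $v\in\mathcal T$. Every point of the unit ball in $U_l$ is tame.*

*Proof.* For (c), moving an argument by $1/n$ changes a score by $o(1)$. This gives the last assertion. It also shows that $\Theta_l$ and its derivatives up to order three are at most $n^C$ when the first argument is in $U_l$ and the second is within $1/n$ of a tame vector. The difference bound follows from the mean value theorem if $\|x'-x_v^l\|\le1/n$, and from the triangle inequality otherwise.

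The runs are compositions of $O(L)$ maps. Each map is linear, bilinear, coordinatewise $\phi$, an exponential, a quotient, or $\mathrm{LN}$. At a regular tilt, exponentials are at most $n$, while denominators and arguments of $\mathrm{LN}$ have size at least $1/n$. Each map therefore has first and second derivatives at most $n^C$ on an $n^{-C}$-neighborhood of its input. By the chain rule, so does the composition, with a larger $C$.

For (a), apply this to the runs in $M^\omega+\varepsilon E^c$ as functions of $(\omega,\varepsilon)$. For (b), apply it to

$$(\alpha,\alpha')\mapsto f\big(M^\omega+\alpha E/\|E\|+\alpha'E'/\|E'\|\big).$$

The queries stay in $U_l$ for $|\alpha|,|\alpha'|\le n^{-C}$, and the context maps have $C^2$ norm at most $n^C$ there. Taylor's theorem gives both inequalities. ∎

## B The First Block: Proof of Lemma 4.1

All matrices in this section belong to block 1.

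**Step 1: Geometry of attention.** Put $g_v^h=W_O^hW_V^h\,\mathrm{LN}(e_v)$. W.h.p.,

$$\text{the matrix with columns } e_v,\ g_v^h\quad(v\in\mathcal T,\ h\le H)\text{ has singular values in }[1/C,C].\tag{B.1}$$

To see this, note that $|\mathcal T|=o(n)$. By Lemma A.1(a), applied to the embeddings and then to each $W_V^h$, the vectors $W_V^h\mathrm{LN}(e_v)$ form a well-conditioned family when placed in the coordinates of their heads. Conditionally on the embeddings and $W_V$, the matrix $W_O$ maps an orthonormal basis of their span to independent $\mathcal N(0,I/n)$ vectors. These images are thus independent of the embeddings. Applying Lemma A.1(a) to the images together with the $e_v$ proves (B.1).

Let $e_v^*,g_v^{h*}$ be the dual family, which is also well-conditioned. Let $G$ have columns $g_v^{1*}$ for $v\in\mathcal P$. Then $\|G\|\le C$.

By Lemma A.1(b), w.h.p. all scores $s^h_{av}$ between tokens of $\mathcal T$ have magnitude at most $\log\Lambda$. Hence

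$$p_{av}^h=\frac{e^{s^h_{av}}}{\sum_{v'\in\mathcal P}e^{s^h_{av'}}}\in\Big[\frac1{\Lambda^2m},\frac{\Lambda^2}m\Big]\qquad(v\in\mathcal T).$$

For $a\in\Sigma$ and $c\in\mathcal C$, let $B_a$ have columns $n\sum_hp^h_{av}g_v^h$ for $v\in\mathcal P$, and define

$$X_a=e_a+n^{-1/2}B_a\mathbf 1,\qquad q_{ac}=m\sum_hp^h_{ac}g_c^h,$$

$$\gamma_a=1/\|X_a\|,\qquad y_a=\gamma_aX_a,\qquad y_{ac}=\gamma_a(I-y_ay_a^\top)q_{ac}.$$

By (B.1), the quantities $B_a,q_{ac},\gamma_a,1/\gamma_a$ are $\tilde O(1)$. Duality gives

$$\mathrm{tr}(B_aG^\top)=n\sum_{v\in\mathcal P}p^1_{av}=n.\tag{B.2}$$

**Step 2: A nondegenerate Gram matrix.** Let $w_j\sim\mathcal N(0,I)$ be the rows of $\sqrt nW_1$, and put $\beta_b=\sqrt nW_2^\top u_b$. Define $K$ vectors

$$\eta_{ba0}=n^{-1/2}\big(\beta_{bj}\,\phi'(w_j^\top y_a)\big)_{j\le n},\qquad \eta_{bac}=n^{-1/2}\big(\beta_{bj}\,\phi''(w_j^\top y_a)\,w_j^\top y_{ac}\big)_{j\le n}.$$

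Let $\Omega$ be their Gram matrix. We claim that w.h.p. $\Omega$ and $\Omega^{-1}$ are $\tilde O(1)$.

Take expectations over $W_1,W_2$. Then $\mathbb E\Omega=\mathrm{Gram}(u_b)_{b\in\Sigma}\otimes\Omega_0$, where $\Omega_0$ is the Gaussian $L^2$ Gram matrix of the functions $\phi'(w^\top y_a)$ and $\phi''(w^\top y_a)\,w^\top y_{ac}$. The first factor is at least $I/4$ w.h.p.

Since $\phi'$ is bounded and nonconstant, it has a nonzero Hermite coefficient $\kappa$ of some degree $d\ge3$. For a unit vector $y$, the degree-$d$ component of $\phi'(w^\top y)$ corresponds isometrically to $\kappa y^{\otimes d}$. We may differentiate this correspondence along the sphere in the direction $y_{ac}\perp y_a$. A combination of our functions with coefficients $\xi_{a0},\xi_{ac}$ therefore has $L^2$ norm at least $|\kappa|\,\|Z\|$, where

$$Z=\sum_a\Big(\xi_{a0}\,y_a^{\otimes d}+\sum_{i=1}^dy_a^{\otimes(i-1)}\otimes\nu_a\otimes y_a^{\otimes(d-i)}\Big),\qquad \nu_a=\sum_c\xi_{ac}y_{ac}.$$

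The vector $y_a^*=e_a^*/\gamma_a$ is $\tilde O(1)$ and satisfies $\langle y_a^*,y_{a'}\rangle=\mathbf 1[a=a']$. Contract the first $d-1$ slots of $Z$ with $y_a^*$. As $d\ge3$, all terms with $a'\ne a$ vanish, leaving

$$\big(\xi_{a0}+(d-1)\langle y_a^*,\nu_a\rangle\big)y_a+\nu_a=\tilde O(\|Z\|).$$

Since $\nu_a\perp y_a$, both $\nu_a$ and $\xi_{a0}$ are $\tilde O(\|Z\|)$. Also $\langle g_c^{1*},X_a\rangle=0$ because $c\notin\mathcal P$, so

$$\langle g_c^{1*},\nu_a\rangle=\gamma_a\,m\,p^1_{ac}\,\xi_{ac}.$$

Thus $\xi_{ac}=\tilde O(\|Z\|)$ as well, and $\mathbb E\Omega\succeq Q^{-C}I$.

Each entry of $\Omega$ is an average of $n$ independent variables with fourth moments $\tilde O(1)$. It differs from its mean by more than $n^{-1/8}$ with probability $\tilde O(n^{-3/2})$. A union bound over the $K^2$ entries proves the claim.

**Step 3: The family of tilts.** Let $\mathcal S$ be the span of the $X_a$ and $q_{ac}$, and let $\Pi$ project onto $\mathcal S^\perp$. The dimension of $\mathcal S$ is $\tilde O(1)$. Writing $\alpha$ for an index $(b,a,0)$ or $(b,a,c)$, define

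$$\zeta_\alpha=\Pi W_1^\top\eta_\alpha,\qquad \omega(z)=G^\top\sum_\alpha z_\alpha\zeta_\alpha,\qquad D_a=n^{-1/2}B_a\,\omega(z).$$

The $\eta_\alpha$ depend on $W_1$ only through its restriction to $\mathcal S$. Conditionally on everything except $W_1\Pi$, the $\zeta_\alpha$ are therefore centered and jointly Gaussian, with

$$\mathbb E\,\zeta_\alpha\zeta_{\alpha'}^\top=\Omega_{\alpha\alpha'}\Pi/n.$$

W.h.p. they have norm $\tilde O(1)$, and inner product $\tilde O(n^{-1/2})$ with each of polynomially many prescribed unit vectors. By linearity in $z$, we get $\|\omega(z)\|_\infty=\tilde O(n^{-1/2}\|z\|)$ and, uniformly on $\mathcal B$,

$$\sum_{v\in\mathcal P}p^h_{av}\omega_v=\tilde O(n^{-3/4}),\qquad D_a=\tilde O(n^{-1/4}),\qquad (I-\Pi)D_a=\tilde O(n^{-3/4}).\tag{B.3}$$

By (B.2), the Gaussian quadratic form $\langle\zeta_\alpha,B_aG^\top\zeta_{\alpha'}\rangle$ has mean $\Omega_{\alpha\alpha'}+\tilde O(1/n)$. Its coefficient matrix has Frobenius norm $\tilde O(n^{-1/2})$. By the Hanson–Wright inequality, it is w.h.p. within $\tilde O(n^{-1/2})$ of its mean. Hence, for all $\alpha$, $a$ and $z\in\mathcal B$,

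$$\sqrt n\,\langle W_1^\top\eta_\alpha,D_a\rangle=(\Omega z)_\alpha+\tilde O(1).\tag{B.4}$$

**Step 4: Linearization.** Write $\approx$ for equality up to $\tilde O(n^{-1/2})$. Let $X$ be $\sqrt n$ times the state of $a$ after attention in the context $M^\omega+\varepsilon E^c$. Explicitly,

$$X=e_a+\sqrt n\sum_h\frac{\sum_{v\in\mathcal P}(1+\omega_v)p^h_{av}g_v^h+\varepsilon mp^h_{ac}g_c^h}{1+\sum_{v\in\mathcal P}p^h_{av}\omega_v+\varepsilon mp^h_{ac}}.$$

At $\varepsilon=0$ each numerator is $\tilde O(n^{-1/2})$, so (B.3) gives $X\approx X_a+D_a$ and $\dot X\approx q_{ac}$. It also gives $\|X\|\approx\|X_a\|$ and $\langle X,\dot X\rangle\approx\langle X_a,q_{ac}\rangle$. The MLP input $y=\mathrm{LN}(X)$ has response $\dot y=(I-yy^\top)\dot X/\|X\|$. Therefore

$$\delta:=y-y_a\approx\gamma_aD_a,\qquad \delta':=\dot y-y_{ac}\approx\gamma_{ac}D_a,\tag{B.5}$$

where $\gamma_{ac}=-\gamma_a^2\langle y_a,q_{ac}\rangle$. Both $\delta$ and $\delta'$ are $\tilde O(n^{-1/4})$.

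The state after the block is $X/\sqrt n+W_2\psi(y)$, whose response is $\tilde O(1)$. Its first term contributes $\tilde O(1)$ to $F^{(1)}$. Its second term contributes

$$n^{-1/2}\sum_j\beta_{bj}\,\phi(w_j^\top y)\quad\text{to }F^{(1)}_{ba0},\qquad n^{-1/2}\sum_j\beta_{bj}\,\phi'(w_j^\top y)\,w_j^\top\dot y\quad\text{to }F^{(1)}_{bac}.$$

Expand these sums around $(y_a,y_{ac})$. The constant terms are $\tilde O(1)$ w.h.p., because $\beta_b$ is Gaussian and independent of the other factors. W.h.p. all $\beta_{bj}$ and $w_j^\top y_{ac}$ are $\tilde O(1)$. The Taylor remainders are then at most

$$\tilde O(n^{-1/2})\sum_j\big((w_j^\top\delta)^2+(w_j^\top\delta')^2\big)=\tilde O(\sqrt n)\,(\|\delta\|^2+\|\delta'\|^2)=\tilde O(1).$$

The linear terms are, respectively,

$$\sqrt n\langle W_1^\top\eta_{ba0},\delta\rangle\qquad\text{and}\qquad\sqrt n\langle W_1^\top\eta_{bac},\delta\rangle+\sqrt n\langle W_1^\top\eta_{ba0},\delta'\rangle.$$

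By (B.4) and (B.5), we obtain $F^{(1)}=Jz+\tilde O(1)$, where

$$(Jz)_{ba0}=\gamma_a(\Omega z)_{ba0},\qquad (Jz)_{bac}=\gamma_a(\Omega z)_{bac}+\gamma_{ac}(\Omega z)_{ba0}.$$

These equations recover $\Omega z$ from $Jz$ with coefficients $\tilde O(1)$. Step 2 now gives $\|J^{-1}\|=\tilde O(1)$. ∎

## C The Later Blocks: Proof of Lemma 4.2

The map $z\mapsto\omega(z)$ is independent of blocks $2,\dots,L$ and of $(u_v)_{v\notin\Sigma}$. Put

$$\theta=K\log^2n=\tilde O(1),\qquad \varpi=\max_{z\in\mathcal B}\|\omega(z)\|_\infty=\tilde O(n^{-1/4}).$$

**Step 1: A finite family of runs.** Let $\mathcal N\ni0$ be an $n^{-C_1}$-net of $\mathcal B$ of size $e^{O(K\log n)}$, where $C_1$ is fixed in Step 4.

The first $N_0$ rounds of $\mathrm{text}(\omega(z))$ are determined by the signs of the affine functions $j\omega_v(z)-i$, for $v\in\mathcal P$ and integers $1\le j\le N_0$, $|i|\le N_0$. Any $R$ affine functions on $\mathbb R^K$ have at most $(2R+1)^K$ sign patterns. So only $e^{o(\theta)}$ truncated texts occur.

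A *tracked run* is either the stationary run of a token of $\mathcal T$ at some $z\in\mathcal N$, or the run at a position of one of these truncated texts. Its *twin* is the corresponding run at $z=0$. For a position, this means the position of $\mathrm{text}(0)$ with the same round and token. There are $e^{o(\theta)}$ tracked runs and at most $N_0^2$ twins.

The index set of the twins does not depend on any weights. By Lemma A.1(c), w.h.p. all twins leave block 1 with norm at least $1/C$.

Each later sublayer is independent of the tracked states and responses entering it. It adds a vector $Wo$, where $W$ is $W_O$ or $W_2$ and $\|o\|\le C$. Both $o$ and its response $\dot o$ are independent of $W$. Lemma A.1(b) and a union bound give the following w.h.p. in all later blocks.

- **(C1)** Scores between twins have magnitude at most $\log\Lambda$. This uses $(\log\Lambda)^2\gg\log N_0$.
- **(C2)** $|s^h(x,x')|\le\sqrt\theta\,\|x\|\|x'\|$ whenever each of $x,x'$ is a tracked key, its response, or its difference from its twin.
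- **(C3)** $|\langle\xi,Wo\rangle|\le\sqrt{\theta/n}\,\|\xi\|\|o\|$ when $\xi$ is the current state or some $u_b$ with $b\in\Sigma$. The same bound holds with $\dot o$ in place of $o$.

**Step 2: Tracked runs stay near their twins.** Passing from a twin to a tracked run multiplies the total multiplicity of each attended token by $1+O(\varpi)$. The state entering the first MLP is a combination of the family in (B.1), and each coefficient changes by a factor $1+O(\varpi)$. So this state changes by $O(\varpi)$ times its norm. After block 1, every tracked state is therefore within $O(\varpi)$ of its twin and has norm at least $1/C$.

By (C3), a later sublayer reduces this norm by at most $\tilde O(n^{-1/2})$. All later tracked states thus have norm at least $1/C$.

We show by induction that they remain within $\tilde O(n^{-1/4})$ of their twins. MLP sublayers preserve this bound by Lipschitz continuity. In an attention sublayer, bilinearity and (C2) show that the score between any two tracked keys is within $\tilde O(n^{-1/4})$ of the score between their twins. By (C1),

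$$\text{all scores between tracked keys have magnitude at most }\log\Lambda+1.\tag{C4}$$

Compare a head's average with that of the twin. The keys move by $\tilde O(n^{-1/4})$, and the exponentials change by factors $1+\tilde O(n^{-1/4})$. The changes in multiplicities total at most a $\varpi$ fraction of the total multiplicity. All exponentials lie within a factor $O(\Lambda^2)$ of one another. The average therefore moves by $\tilde O(n^{-1/4})$, which completes the induction.

**Step 3: Responses and logits.** Fix $z\in\mathcal N$, $a\in\Sigma$ and $c\in\mathcal C$. By Lemma 4.1, the response of the state is $\tilde O(1)$ after block 1. Suppose this holds before a later sublayer, so that the normalized state $x$ has $\dot x=\tilde O(1)$.

For an MLP, $\dot o=\tilde O(1)$ because $\psi$ is Lipschitz. For an attention head, write $s_v$, $p_v$, $\bar x$ and $\mathcal Z$ for its scores, softmax weights, average and denominator. The keys in the context do not depend on $\varepsilon$, so

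$$\dot{\bar x}=\sum_{v\in\mathcal P}p_v\,s^h(\dot x,x_v^l)\,(x_v^l-\bar x)+n^{-1/2}\frac{e^{s_c}}{\mathcal Z}(x_c^l-\bar x).$$

This is $\tilde O(1)$ by (C2) and (C4).

In both cases $\dot o=\tilde O(1)$, so the response of the state remains $\tilde O(1)$. By (C3), the sublayer adds $\tilde O(1)$ to every coordinate of $F$. Hence $F=Jz+\tilde O(1)$ on $\mathcal N$.

The vectors $u_v$ with $v\notin\Sigma$ are independent of all tracked states, which have norm at most $C$. W.h.p. their logits are all $O(\sqrt{\theta+\log V})=\tilde O(1)$.

**Step 4: From the net to the ball.** In block 1, for every tilt, scores have magnitude at most $\log\Lambda$, and the vectors being normalized have norm at least $1/(C\sqrt n)$ by (B.1). Together with Step 2, this shows that all net points are regular.

Choose $C_1$ so large that Lemma A.2(a) puts the stationary vectors and responses at any $z\in\mathcal B$ within $n^{-2}$ of those at a nearest net point. Regularity and the bounds of Step 3 then extend to $\mathcal B$. The same lemma gives continuity.

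The truncated text of $z$ is itself tracked. By (C4), its keys have scores of magnitude at most $\log\Lambda+1$ against the stationary queries of the net point. These scores change by $o(1)$ on passing to $z$, so the keys are tame. ∎

## D Finite Prompts: Proof of Lemma 4.3

Let $\mu=\sum_{v\in\mathcal P}(1+\omega_v)/m\in[\frac12,\frac32]$, and write $\mathrm{text}(\omega)=v_1v_2\cdots$. Among its first $i$ positions, token $v$ occurs $i(1+\omega_v)/(\mu m)+O(1)$ times.

**Step 1: Convergence along the text.** Position $i$ runs in the context

$$M_l^{(i)}=\frac\mu i\sum_{j\le i}\Theta_l(\cdot,x_j^l).$$

We prove by induction on $l$ that, for every $i$,

$$\|x_i^l-x_{v_i}^l\|\le n^Ci^{-2/3},\qquad \|M_l^{(i)}-M_l^\omega\|\le n^Ci^{-2/3}.\tag{D.1}$$

For $l=1$ the first difference is zero.

Suppose the first bound holds in block $l$. Then all keys in that block are tame. For the first $N_0$ rounds this is assumed. Afterwards it follows from Lemma A.2(c), because $N_0$ is superpolynomial in $n$. Lemma A.2(c), the token counts and $\sum_{j\le i}j^{-2/3}\le3i^{1/3}$ now give the second bound.

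Suppose the second bound holds through block $l$. For $i$ above a sufficiently large power of $n$, Lemma A.2(b) gives the first bound in block $l+1$. For smaller $i$ it holds after increasing $C$, since keys lie in the unit ball. This proves (D.1).

**Step 2: Expansion in the appended tokens.** Keep the first $N$ tokens, and put $E=M^{(N)}-M^\omega$. Append any word $c_1\cdots c_t$ over $\mathcal C$. Put

$$\epsilon=t/N+N^{-2/3},$$

and assume that $\epsilon$ is below a sufficiently small inverse power of $n$.

Give every position weight $\mu/N$. An appended position then runs in $M^\omega+E+E'$, where $E'$ is the contribution of the appended positions up to and including itself.

By induction on $l$, all appended keys are within $n^C\epsilon$ of their stationary values. Indeed, if this holds through block $l$, those keys are tame. The components of $E'$ through block $l$ then have norm at most $n^Ct/N$, and Lemma A.2(b) gives the claim for block $l+1$.

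At the last position, Lemma A.2(c) therefore yields

$$\Big\|E'-\frac\mu N\sum_{j\le t}E^{c_j}\Big\|\le n^C\epsilon\,\frac tN.$$

Suppose $c_t=a\in\Sigma$. Let $\tau+o_{ba}$ be the logit of $b\in\Sigma$ in the run of $a$ in $M^\omega+E$. The offset $o_{ba}$ does not depend on the rest of the appended word, and $|o_{ba}|\le n^CN^{-2/3}$. With $\lambda=\mu\sqrt n/N$, Lemma A.2(b) gives

$$\Big|\ell_b-\tau-o_{ba}-\lambda\sum_{j\le t}F_{bac_j}(\omega)\Big|\le\lambda\,n^C\epsilon t.\tag{D.2}$$

**Step 3: Calibration.** By (3), one copy of $c_{ba}^\pm$ contributes $\pm\lambda/4$ to the linear term for the pair $(b,a)$, and zero for all other pairs. For each pair, append enough copies of the appropriate sign to reduce its offset to at most $\lambda/8$ in magnitude. This uses at most $n^CN^{1/3}$ tokens and completes the prompt $P$.

For $\mathbf c$ of length at most $T$, apply (D.2) to the calibration tokens followed by $\mathbf c$. Then $t\le T+n^CN^{1/3}$, so

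$$\epsilon t\le n^C\big(T^2/N+TN^{-2/3}+N^{-1/3}\big).$$

Take $N=n^{C_2}T^2$ for a sufficiently large integer constant $C_2$. The assumption on $\epsilon$ holds, $|P|\le2N$, and the right side of (D.2) is at most $\lambda/8$. The total error is at most $\lambda/4$, which proves the first part of (2).

Finally, every logit is within $n^C\epsilon\le1/3$ of its stationary value. Working logits are therefore at least $\tau-\frac13$, and all other logits are at most $\tau-\frac23$. This proves the second part of (2). ∎

## E Proofs of the Main Results

**Proof of Theorem 3.2.** The events of Lemmas A.1(a), 4.1 and 4.2 hold together with probability at least $1-1/n$. They do not involve $A$ or $T$.

Choose $\tau=\tilde O(1)$ exceeding the bound in item 2 of Lemma 4.2 by one. Given $A$, let $F^\star=\tilde O(1)$ be the right side of (3). The map

$$z\longmapsto J^{-1}\big(F^\star-F(\omega(z))+Jz\big)$$

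is continuous on $\mathcal B$, and its values are $\tilde O(1)$. It therefore maps $\mathcal B$ into itself, and Brouwer's theorem gives a fixed point $z$. At this point $F(\omega(z))=F^\star$. Moreover $z=\tilde O(1)$, so $\|\omega(z)\|_\infty\le n^{-1/3}$. Lemma 4.3 supplies the prompt for every $T$. ∎

**Proof of Proposition 3.3.** Let $\Sigma$ contain $\mathtt 1,\mathtt 2,\triangleright$, one token for each instruction of $U$, and a token $a^-$ for each test instruction $a$. Its size is an absolute constant.

For each counter $j$, define $\Delta_j:\Sigma\to\{-1,0,1\}$ as follows. It equals $1$ on instructions that increment $j$ and on the input token of $j$, if there is one. It equals $-1$ on $a^-$ when $a$ tests $j$, and $0$ elsewhere. The nonzero entries of $A$ are as follows.

- If $a$ is $\triangleright$, an increment, or a decrement token, let $b$ be the instruction executed next, and put $A(b,a,\triangleright)=1$.
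- If $a$ tests counter $j$ and jumps to $b$ on zero, put $A(b,a,\triangleright)=1$ and $A(a^-,a,c)=2\Delta_j(c)$ for all $c$.

By induction along the trace, $\triangleright$ occurs once, and the value of counter $j$ is the sum of $\Delta_j$ over the word. After a test, the zero branch has value $1$, the decrement token has value twice the counter, and all other tokens have value $0$. The correct next token is thus the unique maximizer at every step before halting. Apply Theorem 3.2. ∎

**Proof of Proposition 3.4.** Fix $\Sigma$ of size $\lfloor n^{c_0}\rfloor$, containing $\triangleright$ and the wire tokens. Number the wires topologically, inputs first. If wire $j$ is the NAND of wires $p$ and $q$, then for both tokens $a=(j-1,\cdot)$ put

$$A\big((j,0),a,c\big)=2\cdot\mathbf 1[c=(p,1)]+2\cdot\mathbf 1[c=(q,1)],\qquad A\big((j,1),a,\triangleright\big)=3.$$

All other entries are zero. The token $(j,1)$ has value $3$. The token $(j,0)$ has value $4$ if both inputs are $1$, and at most $2$ otherwise. The program therefore writes the correct value of each gate. Apply Theorem 3.2 with $T=d+g+1\le n$. ∎
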